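# Short Proofs of the Benefits to Agentic Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decisions are made in two steps: a curator draws up a shortlist, and a decider picks from it. Shahkar, Song, Donahue and Ray Chaudhury study such teams under the Mallows and Plackett–Luce models. They show that two copies of an agent that ranks the correct answer first beat one copy, and that a team of equally accurate agents making different mistakes beats a team of copies. We give short, self-contained proofs of both theorems, for both models and every nontrivial shortlist size. The first proof works inside a single shortlist, and the second reduces to two coin flips. Neither computes the probability of a shortlist. The same arguments identify the optimal team and extend the authors' Mallows result on heterogeneous complementarity from shortlists of size two to all nontrivial sizes. The Plackett–Luce version of that last result is false, and we give a counterexample with three outcomes.

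## 1 Introduction

A search engine shows a few results and a person clicks on one. One language model discards unlikely answers and another chooses among the rest. In both cases a noisy *curator* is composed with a noisy *decider*. Shahkar et al. [2026] measure such a team against two benchmarks and prove a main theorem for each:

1. **Complementarity** (their Theorem 1). If an agent ranks the correct outcome first, then composing it with itself strictly raises its accuracy.
2. **Benefits to diversity** (their Theorem 3, the result in their title). If two different agents rank disjoint sets of equal size above the correct outcome, then their team strictly beats both homogeneous teams.

The original proofs go through the distribution of the shortlist, which has to be analyzed separately for each noise model. We show that this analysis can be skipped. The following example shows how, for the first benchmark.

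**Example 1.** *A Plackett–Luce agent gives weights $2,1,1$ to outcomes $x,y,z$ and shortlists two of them. Its ranking begins with $(x,y)$ with probability $1/4$, and with $(y,x)$ with probability $1/6$. Suppose that the shortlist is $\{x,y\}$.*

- *Acting alone, the agent would have picked $x$ with conditional probability $3/5$.*
- *A fresh copy of the agent picks $x$ from this shortlist with probability $2/3$.*

*The gain is visible within one shortlist, so it does not matter how often that shortlist occurs.*

**Our contributions:** Section 3 sets up the model, and Section 4 proves both main theorems at full strength. Our Theorems 1–4 are numbered as in Shahkar et al. [2026], and none of their lemmas is assumed. The table compares the proofs.

| Result | Original proof | Proof here |
|---|---|---|
| Theorem 1 | For Mallows, an inclusion-probability formula and a bound on the decider. For Plackett–Luce, a ratio bound between different shortlists, monotonicity of auxiliary expectations, and averaging. | One ratio comparison inside a fixed shortlist |
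| Theorem 2 (Mallows) | Closed forms for pair probabilities, for shortlists of size two | The same comparison and one swap, for all sizes |
| Theorems 3 and 4 | A shortlist lemma for each model, a monotonicity property of the decider's choices, rearrangement, and a sequence of swaps | Two coins and an extremal choice, for both models at once |

We do not prove the Plackett–Luce half of their Theorem 2 (stated formally as their Theorem 5), because it is false. Example 2 refutes it and locates the error. Appendix D extends Theorem 1 to general utilities.

## 2 Related Work

**Human-algorithm collaboration.** Donahue et al. [2024] proved Theorem 1 for Mallows agents and shortlists of size two, by relabeling pairs of rankings. Song et al. [2025] allowed the agents to be misaligned. They showed that disagreement about worthless outcomes helps, and they found the best curator for a given decider. Shahkar et al. [2026] continue this line. The statement of our Lemma 3, and the plan of deducing Theorems 3 and 4 from it, belong to these last two papers. Our contribution there is the shorter proof.

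The closest precedent for our Lemma 2 is Appendix E of Shahkar et al. [2026], which also conditions on the shortlist. The Mallows case of our lemma streamlines that argument and uses the same swap as their Lemma 7. For Plackett–Luce, their appendix treats the two distributions in Example 1 as equal. We show that the difference between them accounts for the entire gain.

**Ranking models and sampling.** Lemma 1 is standard, and Song et al. [2025] call its first part inversion-monotonicity. Pairing terms under a transposition, which our two coins do in probabilistic language, is classical: see the theory of functions decreasing in transposition [Hollander et al., 1977]. The law of the first Plackett–Luce draw given the unordered sample underlies the estimator of Murthy [1957]. Kool et al. [2020] express it through leave-one-out probabilities, as we do, and warn that conditioning on the sample does not give a Plackett–Luce order. Yu [2012, Proposition 1] proves a related monotonicity for unconditional inclusion probabilities.

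## 3 Model

**Stochastic agents.** There is a set $O$ of $m$ outcomes, of which only the *top outcome* $x$ has positive utility. An agent $a$ gives each outcome $y$ a value $v^a_y$. Its *preference ranking* $\sigma_a$ lists the outcomes by decreasing value, with ties broken arbitrarily. The agent acts on a random ranking $\pi\sim P_a$ drawn from one of two models.

**Definition 3.1** (Mallows model)**.** *The value of an outcome is minus its position in $\sigma_a$. For a parameter $\phi\in(0,1)$, the probability $P_a(\pi)$ is proportional to $\phi^{d}$, where $d$ counts the pairs that $\pi$ and $\sigma_a$ order differently.*

**Definition 3.2** (Plackett–Luce model)**.** *The values are real and not all equal. For a parameter $\beta>0$, put $w_y=e^{v^a_y/\beta}$ and*
$$P_a(\pi)=\prod_{j=1}^m \frac{w_{\pi_j}}{w_{\pi_j}+\dots+w_{\pi_m}}.$$

Equivalently, each outcome $y$ has an independent exponential clock of rate $w_y$, and $\pi$ is the order in which the clocks ring. This standard description follows from memorylessness. Writing $w(C)=\sum_{y\in C}w_y$, the earliest member of a set $C$ is $y$ with probability $w_y/w(C)$.

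**Collaboration model.** An agent acting alone picks $\pi_1$. In the team $(a,b)$, the curator $a$ draws $\pi\sim P_a$ and passes on the set of its first $k$ outcomes, the *shortlist*. The decider $b$ independently draws $\rho\sim P_b$ and picks the earliest shortlisted outcome in $\rho$. We assume $2\le k<m$, since otherwise one agent decides alone.

Let $\operatorname{acc}(a)$ and $\operatorname{acc}(a,b)$ be the probabilities of picking $x$. The team has *complementarity* if $\operatorname{acc}(a,b)$ exceeds both $\operatorname{acc}(a)$ and $\operatorname{acc}(b)$. It has *positive diversity gain* if $\operatorname{acc}(a,b)$ exceeds both $\operatorname{acc}(a,a)$ and $\operatorname{acc}(b,b)$.

**Homogeneous and heterogeneous compositions.** As in Shahkar et al. [2026], teammates share the model and its parameter, and the values of one are a rearrangement of the values of the other. The team is *heterogeneous* if $v^a\ne v^b$. If $v^a_x=v^b_x$, then the agents differ by a relabeling that fixes $x$, so
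$$\operatorname{acc}(a)=\operatorname{acc}(b)\qquad\text{and}\qquad\operatorname{acc}(a,a)=\operatorname{acc}(b,b).\tag{1}$$

**Swaps.** Let $\pi^{yz}$ be the ranking $\pi$ with $y$ and $z$ exchanged. Let $a^{yz}$ be the agent $a$ with the values of $y$ and $z$ exchanged, so that $P_{a^{yz}}(\pi)=P_a(\pi^{yz})$. Appendix A checks the following fact directly from the definitions.

**Lemma 1.** *If $v^a_y>v^a_z$ and $y$ precedes $z$ in $\pi$, then $P_a(\pi^{yz})<P_a(\pi)$. In the Mallows model, $P_a(\pi^{yz})=\phi^{1+2n}P_a(\pi)$, where $n$ counts the outcomes lying between $y$ and $z$ in both $\pi$ and $\sigma_a$.*

## 4 Conditions for Complementarity and Diversity Gain

### 4.1 Complementarity

**Theorem 1.** *In both models, if $x$ is first in $\sigma_a$, then the homogeneous team $(a,a)$ has **complementarity**.*

For a set $C$ of size $k$, we compare the two distributions on $C$ seen in Example 1:
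$$p_a(y\mid C)=\Pr[\pi_1=y\mid \text{the shortlist of $\pi$ is } C],\qquad q_a(y\mid C)=\Pr[y\text{ is the earliest member of $C$ in }\pi],$$
where $\pi\sim P_a$. Both are zero for $y\notin C$. Averaging over the shortlist $C$ of agent $a$ gives
$$\operatorname{acc}(a)=\mathbb E\,[p_a(x\mid C)],\qquad \operatorname{acc}(a,b)=\mathbb E\,[q_b(x\mid C)].\tag{2}$$

**Lemma 2.** *List $C$ as $c_1,\dots,c_k$ in the order of $\sigma_a$, and put $p_i=p_a(c_i\mid C)$ and $q_i=q_a(c_i\mid C)$. Then $q_i/p_i$ is nonincreasing in $i$. It is not constant if $C$ contains the first and last outcomes of $\sigma_a$.*

*Proof for the Mallows model.* Exchanging $c_i$ and $c_{i+1}$ maps the rankings in which $c_i$ is the earliest member of $C$ bijectively to those in which $c_{i+1}$ is. By Lemma 1, it multiplies each probability by $\phi^{1+2n}\le\phi$. If the shortlist is $C$, the exchange preserves it and $n=0$, because no member of $C$ lies between $c_i$ and $c_{i+1}$ in $\sigma_a$. Hence
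$$q_{i+1}\le\phi\, q_i,\qquad p_{i+1}=\phi\, p_i.\tag{3}$$
If $C$ contains both ends of $\sigma_a$, then since $k<m$, some $t\notin C$ lies between some $c_i$ and $c_{i+1}$ in $\sigma_a$. A ranking beginning $(c_i,t,c_{i+1})$ has $n=1$, so the inequality for this $i$ is strict.

*Proof for the Plackett–Luce model.* The ranking starts with $c_i$ with probability $w_{c_i}/w(O)$, which is proportional to $q_i=w_{c_i}/w(C)$. It then continues as a Plackett–Luce ranking of $O\setminus\{c_i\}$, and the shortlist is $C$ exactly when the rest of $C$ precedes $O\setminus C$. Let $M$ be the time at which the first clock outside $C$ rings. Up to a positive factor independent of $i$,
$$\frac{p_i}{q_i}\;\propto\;\mathbb E\prod_{j\ne i}\bigl(1-e^{-w_{c_j}M}\bigr).$$
The factors are positive and nonincreasing in $j$, so omitting a later factor leaves a product at least as large. The product is strictly larger when the omitted weight is strictly smaller. If $C$ contains both ends of $\sigma_a$, then $w_{c_1}>w_{c_k}$. ∎

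*Proof of Theorem 1.* If $x\in C$, then $x=c_1$. Since $p$ and $q$ both sum to one, the largest ratio $q_1/p_1$ is at least $1$, and it exceeds $1$ unless the ratios are constant. Since $k\ge2$, the shortlist contains both ends of $\sigma_a$ with positive probability. Now apply (2). ∎

The same comparison handles two Mallows agents that make different mistakes. Shahkar et al. [2026, Theorem 5] prove the case $k=2$ of the next result. The proof is in Appendix B.

**Theorem 2.** *In the Mallows model, let $\sigma_a=(s,x,\dots)$ and $\sigma_b=(t,x,\dots)$ with $s\neq t$. Then $(a,b)$ has **complementarity** for every $2\le k<m$.*

For Plackett–Luce agents, Shahkar et al. claim complementarity whenever $\sigma_a=(S,x,\dots)$ and $\sigma_b=(T,x,\dots)$, where $S$ and $T$ are disjoint and of equal size. This already fails for singletons.

**Example 2** (Different mistakes without complementarity)**.** Let $O=\{s,x,t\}$ and $k=2$. On $(s,x,t)$, give agent $a$ the weights $(3,2,2-\varepsilon)$ and agent $b$ the weights $(2-\varepsilon,2,3)$. At $\varepsilon=0$, curator $a$ shortlists

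- $\{s,x\}$ with probability $\frac37\cdot\frac24+\frac27\cdot\frac35=\frac{27}{70}$, and
- $\{x,t\}$ with probability $2\cdot\frac27\cdot\frac25=\frac{16}{70}$.

Therefore
$$\operatorname{acc}(a,b)=\frac{27}{70}\cdot\frac12+\frac{16}{70}\cdot\frac25=\frac{199}{700}<\frac{200}{700}=\operatorname{acc}(a)=\operatorname{acc}(b).$$
By continuity, the inequality persists for small $\varepsilon>0$. The preference rankings are then $(s,x,t)$ and $(t,x,s)$, without ties.

The error is in Equation (7) of Shahkar et al. [2026], which uses $q_b$ where $p_b$ is needed. Its right-hand side is therefore $\operatorname{acc}(b,b)$, here $188/700$, rather than $\operatorname{acc}(b)$. The comparison with $\operatorname{acc}(b,b)$ does hold, as we show next.

### 4.2 Diversity Gain

**Theorem 3.** *In both models, every heterogeneous team with $v^a_x=v^b_x$ has positive **diversity gain**. In particular, this holds for every heterogeneous team with $\sigma_a=(S,x,\dots)$, $\sigma_b=(T,x,\dots)$ and $|S|=|T|$.*

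The sets $S$ and $T$ need not be disjoint. The proof rests on the effect of a single disagreement.

**Lemma 3.** *If $y,z\ne x$ and both agents value $y$ strictly above $z$, then $\operatorname{acc}(a^{yz},b)>\operatorname{acc}(a,b)$.*

*Proof.* Draw $\pi$ and $\rho$, and erase the names $y$ and $z$, leaving two blanks in each ranking. The erased rankings have the same law for the teams $(a,b)$ and $(a^{yz},b)$, so condition on them. Two independent coins remain: $y$ fills the earlier blank of $\pi$ with some probability $\alpha$, and the earlier blank of $\rho$ with some probability $\gamma$. For the team $(a,b)$, Lemma 1 gives $\alpha,\gamma>1/2$. Replacing $a$ by $a^{yz}$ changes $\alpha$ to $1-\alpha$.

The team succeeds exactly when $x$ is shortlisted and the shortlist is disjoint from the set of outcomes ahead of $x$ in $\rho$. If either of these two sets contains zero or two blanks, their disjointness does not depend on the coins. So the coins matter only when $x$ is shortlisted, the two sets share no named outcome, and each contains just its earlier blank. In that case the team succeeds exactly when the coins disagree. Changing $\alpha$ to $1-\alpha$ raises the probability of disagreement by
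$$(2\alpha-1)(2\gamma-1)>0.$$
Since $2\le k<m$, this case occurs with positive probability: take $\pi=(x,\square,\dots,\square)$ and $\rho=(\square,x,\dots,\square)$. ∎

*Proof of Theorem 3.* Among the finitely many rearrangements of $b$'s values that keep the value of $x$, let $c$ be any worst curator for $b$. If $c$ and $b$ had strictly opposite preferences on some pair $y,z\ne x$, then $c^{yz}$ would be worse still, by Lemma 3. Hence sorting $O\setminus\{x\}$ by $v^b+v^c$ sorts the values of both agents. The two sorted lists coincide, so $c=b$.

Thus $b$ is its own unique worst curator in this family, and $\operatorname{acc}(a,b)>\operatorname{acc}(b,b)$. By (1), $\operatorname{acc}(b,b)=\operatorname{acc}(a,a)$. ∎

If two different agents both rank $x$ first, Theorems 1 and 3 combine to give, in either model,
$$\operatorname{acc}(a,b)>\operatorname{acc}(a,a)=\operatorname{acc}(b,b)>\operatorname{acc}(a)=\operatorname{acc}(b).$$
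Choosing a best team in place of a worst curator gives the last theorem, proved in Appendix C.

**Theorem 4.** *In both models, among all rearrangements of the two agents' values, the most accurate teams are exactly those with preference rankings of the form $(x,\overleftarrow{\sigma})$ and $(x,\sigma)$. Here $\sigma$ is any ranking of $O\setminus\{x\}$, $\overleftarrow{\sigma}$ is its reverse, and ties may be broken as needed.*

## 5 Conclusion

**Contributions:** Each benefit of composition has a short explanation. A second copy of an agent helps because, on any shortlist, a fresh choice leans at least as strongly toward the agent's favorites as its original first choice did. Diversity helps because a wrong outcome blocks the right one only if the curator shortlists it and the decider also ranks it ahead. Two oppositely biased coins agree less often than two similarly biased ones.

**Future directions:** We have not determined whether Theorem 2 extends to larger disjoint sets $S$ and $T$ in the Mallows model. For Plackett–Luce agents, Example 2 shows that the rankings alone do not guarantee heterogeneous complementarity. It would be useful to know the right condition on the values.

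## A Properties of Random Choice Models

*Proof of Lemma 1.* In the Plackett–Luce model, the exchange keeps the product of the numerators. It moves the heavier outcome later, so no denominator decreases and at least one increases.

In the Mallows model, the pair $\{y,z\}$ becomes inverted. The only other pairs affected are $\{y,t\}$ and $\{t,z\}$, for $t$ between $y$ and $z$ in $\pi$. If $t$ also lies between them in $\sigma_a$, both pairs become inverted. Otherwise one inversion is gained and one is lost. ∎

## B Omitted Proofs of Section 4.1

*Proof of Theorem 2.* Put $Z=1+\phi+\dots+\phi^{k-1}$. For either agent, (3) gives $p_i=\phi^{i-1}/Z$ and $q_1\ge1/Z$. Thus, for every $C\ni x$,
$$p_a(x\mid C)=\frac{\phi^{\mathbf 1[s\in C]}}{Z},\qquad q_b(x\mid C)\ge\frac{\phi^{\mathbf 1[t\in C]}}{Z}.$$
When $t\in C$, the second bound uses $q_b(x\mid C)=\phi\,q_b(t\mid C)$. This equality holds because $t$ and $x$ are adjacent in $\sigma_b$, so exchanging them always has $n=0$. By (2),
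$$\operatorname{acc}(a,b)-\operatorname{acc}(a)\ \ge\ \frac{1-\phi}{Z}\Bigl(\Pr[x,s\in C,\ t\notin C]-\Pr[x,t\in C,\ s\notin C]\Bigr).$$
The first event is nonempty because $2\le k<m$. Exchanging $s$ and $t$ maps its rankings bijectively to those of the second event, and lowers each probability by Lemma 1. So the right-hand side is positive. Finally, $\operatorname{acc}(a)=\operatorname{acc}(b)$ by (1). ∎

## C Omitted Proofs of Section 4.2

*Proof of Theorem 4.* Let $(a,b)$ be a most accurate team, and suppose that one agent values some $y$ strictly above $x$. Erase $x$ and $y$ from that agent's random ranking, and condition on the result and on the teammate's ranking. By Lemma 1, exchanging the two values raises the probability that $x$ fills the earlier blank.

Moving $x$ to the earlier blank never hurts. For a curator, it keeps the shortlist or brings $x$ into it. For a decider, it shrinks the set ahead of $x$. It strictly helps when the blanks are first and last and the teammate's ranking starts with $x$. The exchange would therefore improve the team, so both agents give $x$ the highest value.

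By Lemma 3, the agents share no strict preference between outcomes other than $x$. Sorting those outcomes by decreasing $v^b-v^a$ therefore gives a ranking $\sigma$ along which $v^b$ is nonincreasing and $v^a$ is nondecreasing. This is the stated form. All teams of this form differ by relabelings that fix $x$, so all are optimal. ∎

## D Beyond Top-Item Recovery

Lemma 2 also gives Theorem 6 of Shahkar et al. [2026]. Constant utilities must be excluded, since they allow no strict gain.

**Theorem 5.** *In both models, if a utility $u$ is nonincreasing along $\sigma_a$ and not constant, then the team $(a,a)$ has strictly higher expected utility than $a$ alone.*

*Proof.* Given the shortlist $C$, the gain in expected utility is
$$\sum_i(q_i-p_i)\,u(c_i)=\sum_{i<j}(q_ip_j-q_jp_i)\bigl(u(c_i)-u(c_j)\bigr).$$
By Lemma 2, every term on the right is nonnegative. The term $(i,j)=(1,k)$ is positive when $C$ contains both ends of $\sigma_a$, which happens with positive probability. ∎
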